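# Charge-Balanced Control with Arbitrary Cycle Lengths: Controllability, Stabilizability, and Steering Time of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In electrical neuromodulation, the injected charge must return to zero at the end of every stimulation cycle. For discrete-time linear systems, Ruan et al. characterized controllability under this constraint when all cycles have the same length $h$ and $h$ exceeds the index of the zero eigenvalue. This article removes both restrictions. We give necessary and sufficient conditions for controllability and for stabilizability from every cycle boundary. They apply to every sequence of cycles of at least two steps, periodic or not. We then study the steering time in dimension $n\ge2$, with no bound on the input amplitude. A system that is controllable with constant length $h$ can be steered in $\lceil n/h\rceil+\lfloor n/h\rfloor$ cycles. A system that is controllable for every sequence of lengths can be steered over any consecutive cycles totaling at least $n(n+1)/2$ steps. Both bounds are best possible for every $n$. Finally, one explicit sequence of cycles of lengths two and three steers every controllable system without the eigenvalues $0$ and $1$ within $3n$ steps. The factor three is optimal for bounded cycle lengths.

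## 1 Introduction

Electrical stimulation of neural tissue is delivered in short cycles. To protect the tissue and the electrode, the positive and negative charges within a cycle must cancel (Merrill et al., 2005). This couples the inputs across time and can make a controllable system impossible to steer.

Ruan et al. (2026) identified when this happens for a linear system $(A,B)$ with a constant cycle length $h$. They assume $h\ge\nu_0+1$, where $\nu_0$ is the index of the eigenvalue $0$ of $A$. Under this assumption, charge-balanced controllability holds exactly when $(A,B)$ is controllable, $1$ is not an eigenvalue, and no $h$ eigenvalues equally spaced around the origin share an input direction. Both restrictions matter. Delays increase $\nu_0$, whereas safety favors short cycles. Cycle lengths also vary when the timing is irregular or the stimulation period is not a multiple of the sampling time.

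This leads to the question studied here: *For an arbitrary sequence of cycle lengths, which systems can be steered, and how long does steering take?*

**Related Work.** Qin et al. (2025) gave sufficient conditions for charge-balanced controllability. The closest work is Ruan et al. (2026). From it we take complete spectral cycles, modal input spaces, the accumulated charge, the factor $A-\mathbf I_n$ in the reachable space, and Fourier inversion on a spectral cycle.

Using the accumulated charge as the input turns our problem into one with lost inputs. Jungers et al. (2018) proved that controllability under all loss patterns generated by an automaton is decidable. They use the Skolem–Mahler–Lech theorem and separate the invertible and nilpotent parts of $A$, and we adopt both ideas. Their decision procedure enumerates loss patterns. It relies on a uniform horizon obtained by compactness and on a horizon of $n$ periods for a periodic pattern.

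Irregular timing is a known remedy for pathological sampling (Kreisselmeier, 1999). Park and Sahai (2013) use it to break eigenvalue cycles in intermittent Kalman filtering. Babaali and Egerstedt (2005) study sampled switched systems through arithmetic progressions. We also use the classical fact that products of linear recurrences are linear recurrences (Everest et al., 2003).

**Contribution.** Throughout, cycles have at least two steps and input amplitudes are unrestricted. The results are as follows.

(i) We characterize controllability from every cycle boundary, for all pairs $(A,B)$ and all sequences of cycle lengths (Theorem 1). For constant length, this recovers the theorem of Ruan et al. and settles the excluded range $h\le\nu_0$ (Corollary 1).

(ii) We characterize stabilizability in the same generality (Theorem 2).

(iii) For systems controllable with constant length $h$, the worst-case steering time for $n\ge2$ is exactly $\lceil n/h\rceil+\lfloor n/h\rfloor$ cycles (Theorem 3). This is fewer than $2n+h$ steps, compared with $nh$ steps from the Cayley–Hamilton arguments of Ruan et al. and Jungers et al.

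(iv) For systems controllable with every sequence of lengths, any consecutive cycles totaling at least $n(n+1)/2$ steps suffice. This threshold is exact for every $n\ge2$ (Theorem 4).

(v) For $n\ge h$, lengthening a single cycle by one step allows every controllable system without the eigenvalues $0$ and $1$ to be steered within $3n$ steps. Any sequence of cycles of length at most $H$ that serves all these systems has at least $3n-4H+5$ steps (Theorem 5).

Section 2 sets up the problem. Sections 3 and 4 treat controllability and stabilizability, Section 5 treats steering time, and Section 6 concludes.

**Notation:** $\mathbb N=\{0,1,\dots\}$, and $\mathbf I_n$ is the identity. The symbols $\sigma$, $\operatorname{Span}$ and $\operatorname{Ker}$ denote spectrum, column space and null space. A vector $\phi\in\mathbb C^n$ *annihilates* a subspace $\mathcal V$ if $\phi^\top v=0$ for all $v\in\mathcal V$.

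The index $\nu_0$ is the least $k\in\mathbb N$ with $\operatorname{Ker}(A^k)=\operatorname{Ker}(A^{k+1})$. Let $\mathcal G_0$ and $\mathcal G$ be the kernel and range of $(A^\top)^{\nu_0}$ in $\mathbb C^n$. Then $\mathbb C^n=\mathcal G_0\oplus\mathcal G$ and $\nu_0\le\dim\mathcal G_0$. Since $A^\top$ is invertible on $\mathcal G$, the row $\psi^\top A^k$ is defined for all $\psi\in\mathcal G$ and $k\in\mathbb Z$.

The *companion pair* $(C,e)$ of a monic real polynomial $g$ consists of multiplication by $z$ on $\mathbb R[z]/(g)$ and the class of $1$. It is controllable, and $\sigma(C)$ is the set of roots of $g$.

## 2 Problem formulation

We study the system
$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m.\tag{1}$$
A *schedule* is an infinite set of integers $\mathcal T=\{0=t_0<t_1<\cdots\}$ whose *cycle lengths* $h_p:=t_{p+1}-t_p$ are all at least $2$. Its elements are the *boundaries*. An integer $N\ge1$ is a *period* of $\mathcal T$ if $k\in\mathcal T\Leftrightarrow k+N\in\mathcal T$ for all $k\in\mathbb N$. A schedule need not have a period.

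**Assumption 1 (Charge balance).** For the given schedule $\mathcal T$,
$$\sum_{k=t_p}^{t_{p+1}-1}u_k=0,\qquad p\in\mathbb N.\tag{2}$$

The setting of Ruan et al. (2026) is $\mathcal T=h\mathbb N$. We first determine when (1) can be steered or stabilized under (2), and then bound the time that steering requires.

## 3 Controllability with arbitrary cycle lengths

Constraint (2) varies with time, so we require steering to be possible from every boundary.

**Definition 1 (Charge-balanced controllability).** System (1) is *$\mathcal T$-charge-balanced controllable* ($\mathcal T$-CBC) if, for all $a\in\mathbb N$ and $x,x_f\in\mathbb R^n$, some input satisfying (2) takes $x_{t_a}=x$ to $x_{t_b}=x_f$ for some $b>a$. If one $b$ serves all $x$ and $x_f$, then $[t_a,t_b]$ is a *steering window* of length $t_b-t_a$.

For $\mathcal T=h\mathbb N$ all boundaries are equivalent, so this is exactly the $h$-CBC property of Ruan et al.

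For $a<b$, define
$$Z_{a,b}:=\{k\in\mathbb N\setminus\mathcal T:\ t_a<k<t_b\},\qquad \mathcal V_{a,b}:=\sum_{k\in Z_{a,b}}\operatorname{Span}(A^{t_b-1-k}B).$$
The lemmas and corollaries of this section are proved in Appendix A.

**Lemma 1 (Reachable states).** The states reachable at time $t_b$ from $x_{t_a}$ under (2) are exactly
$$x_{t_b}=A^{t_b-t_a}x_{t_a}+(A-\mathbf I_n)\sum_{k\in Z_{a,b}}A^{t_b-1-k}Bq_k,\qquad q_k\in\mathbb R^m.\tag{3}$$
Hence $[t_a,t_b]$ is a steering window if and only if $1\notin\sigma(A)$ and $\mathcal V_{a,b}=\mathbb R^n$. The system is $\mathcal T$-CBC if and only if a steering window begins at every boundary.

The main result needs three further notions.

**Definition 2 (Persistent phases).** For $N\ge1$, let $D_N$ be the set of $r\in\{0,\dots,N-1\}$ such that $r+jN\in\mathcal T$ for all sufficiently large $j$.

Following Ruan et al., a *complete spectral $N$-cycle* is a set $\Lambda=\{z\in\mathbb C:z^N=\mu\}$ with $\mu\ne0$, and the *modal input space* of $\lambda$ is
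$$\mathcal B_\lambda:=\{\phi^\top B:\ \phi\in\operatorname{Ker}(A^\top-\lambda\mathbf I_n)\}\subseteq\mathbb C^{1\times m}.$$
We use this formula for every $\lambda\in\mathbb C$, so $\mathcal B_\lambda=\{0\}$ when $\lambda\notin\sigma(A)$.

**Definition 3 (Locked cycle).** A complete spectral $N$-cycle $\Lambda$, not necessarily contained in $\sigma(A)$, is *locked* if there is a nonzero polynomial
$$c(z)=\sum_{r\in D_N}c_rz^r,\qquad c_r\in\mathbb C^{1\times m},$$
such that $c(\lambda)\in\mathcal B_\lambda$ for all $\lambda\in\Lambda$.

**Definition 4 (Test length).** Let $M$ be the least common multiple of the orders of the roots of unity that are quotients of nonzero eigenvalues of $A$, with $M=1$ if there are none. A *test length* is a positive integer that is a multiple of $M$ or a period of $\mathcal T$.

A test length always exists, since $M$ is one.

**Theorem 1 (Controllability).** Let $(A,B)$ be any pair, $\mathcal T$ any schedule, and $N$ any test length. System (1) is $\mathcal T$-CBC if and only if

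(i) $(A,B)$ is controllable;

(ii) $1\notin\sigma(A)$;

(iii) no complete spectral $N$-cycle is locked; and

(iv) $\mathcal W_b=\mathbb R^n$ for infinitely many $b$, where
$$\mathcal W_b:=\operatorname{Span}(A^{\nu_0})+\sum_{\substack{0\le j<\nu_0\\ t_b-1-j\notin\mathcal T}}\operatorname{Span}(A^jB).$$

Condition (iii) depends on the schedule only through the finite set $D_N$. A cycle disjoint from $\sigma(A)$ cannot be locked, because $c$ has degree less than $N$. Given $D_N$, the condition therefore amounts to at most $n$ homogeneous linear systems having only the zero solution.

Condition (iv) concerns the zero eigenvalue and involves only the $\nu_0$ instants before a boundary. It holds whenever $A$ is invertible. It also follows from (i) if infinitely many cycles are longer than $\nu_0$, because $h_{b-1}>\nu_0$ implies that $\mathcal W_b$ contains $\operatorname{Span}(A^jB)$ for every $j$.

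**Corollary 1 (Constant length).** For every $h\ge2$, system (1) is $h$-CBC if and only if $(A,B)$ is controllable, $1\notin\sigma(A)$, every complete spectral $h$-cycle $\Lambda\subseteq\sigma(A)$ has $\bigcap_{\lambda\in\Lambda}\mathcal B_\lambda=\{0\}$, and
$$\operatorname{rank}\,[\,B\ \ AB\ \cdots\ A^{h-2}B\ \ A^h\,]=n.\tag{4}$$

If $h\ge\nu_0+1$, then $\operatorname{Span}(A^h)=\operatorname{Span}(A^{h-1})$, so (4) follows from controllability. This case is the theorem of Ruan et al.

**Corollary 2 (Schedules that preserve controllability).** All controllable pairs with $0,1\notin\sigma(A)$, of all dimensions, are $\mathcal T$-CBC if and only if $\mathcal T$ contains no infinite arithmetic progression. All controllable pairs with $1\notin\sigma(A)$ are $\mathcal T$-CBC if and only if, in addition, the cycle lengths are unbounded.

The first assertion is essentially the Skolem–Mahler–Lech theorem stated in terms of control.

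**Example 1.** Let $Ae_1=e_2$, $Ae_2=e_3$ and $Ae_3=0$ in $\mathbb R^3$, and take $h=2<\nu_0$. Both $B=[\,e_1\ e_2\,]$ and $B=[\,e_1\ e_3\,]$ satisfy the three conditions of Ruan et al. By (4), only the first system is $2$-CBC.

**Example 2.** The eigenvalues of the companion pair of $z^4+z^3+z^2+z+1$ are the four primitive fifth roots of unity. They contain no complete spectral $h$-cycle with $h\ge2$, so the system is $h$-CBC for every $h\ge2$. For the alternating lengths $2,3,2,3,\dots$ we have $D_5=\{0,2\}$, and $c(z)=z^2-1$ locks $\{z:z^5=1\}$. Thus varying the length can destroy controllability through a cycle that lies only partly in the spectrum.

**Example 3.** Let $t_p=\lfloor p\sqrt5\rfloor$, so that all lengths are $2$ or $3$. For $k\in\mathcal T$, the number $-k/\sqrt5$ lies in $[0,1/\sqrt5)$ modulo $1$. Along an infinite arithmetic progression these numbers are dense modulo $1$, so $\mathcal T$ contains no such progression. The companion pair of $z^6-2$ is therefore $\mathcal T$-CBC, although it is neither $2$-CBC nor $3$-CBC.

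### 3.1 Intermediate results

An aperiodic schedule has no time-invariant lifted system to which the Popov–Belevitch–Hautus (PBH) test could be applied. We work instead with the subspace of *hidden vectors*
$$\mathcal H:=\{\psi\in\mathcal G:\ \psi^\top A^{-k}B=0\text{ for all sufficiently large }k\notin\mathcal T\}.$$
The next three lemmas relate $\mathcal H$ to steering, show that it is invariant under $(A^\top)^N$, and describe the eigenvectors it contains.

**Lemma 2 (Separation of the zero eigenvalue).**

(a) If $\mathcal H=\{0\}$, then for every $a$ we have $\mathcal V_{a,b}=\mathcal W_b$ for all sufficiently large $b$.

(b) If $\mathcal H\ne\{0\}$, then system (1) is not $\mathcal T$-CBC.

**Lemma 3 (Invariance).** For every test length $N$, $(A^\top)^N\mathcal H\subseteq\mathcal H$.

**Lemma 4 (Locked cycles).** Let $N\ge1$, $\mu\ne0$ and $\Lambda=\{z:z^N=\mu\}$. If $\Lambda$ is locked, there is a nonzero $\psi\in\mathcal H$ with $\psi^\top A^N=\mu\psi^\top$. The converse holds if $(A,B)$ is controllable.

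### 3.2 Proof of Theorem 1

*Sufficiency.* Let (i)–(iv) hold. If $\mathcal H\neq\{0\}$, then by Lemma 3 it contains an eigenvector of $(A^\top)^N$. Its eigenvalue is nonzero because $\mathcal H\subseteq\mathcal G$. By (i) and Lemma 4, some complete spectral $N$-cycle is locked, contrary to (iii). Thus $\mathcal H=\{0\}$.

For any $a$, Lemma 2(a) and (iv) now give $b>a$ with $\mathcal V_{a,b}=\mathbb R^n$. By (ii) and Lemma 1, the system is $\mathcal T$-CBC.

*Necessity.* Let the system be $\mathcal T$-CBC. Lemma 1 gives (ii) and, for every $a$, some $b>a$ with $\mathcal V_{a,b}=\mathbb R^n$. The space $\mathcal V_{a,b}$ is contained both in the reachable subspace of $(A,B)$ and in $\mathcal W_b$. This proves (i) and (iv). Lemma 2(b) gives $\mathcal H=\{0\}$, and (iii) follows from Lemma 4. $\square$

## 4 Stabilizability with arbitrary cycle lengths

Locked cycles also determine whether the state can be driven to the origin asymptotically.

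**Definition 5 (Charge-balanced stabilizability).** System (1) is *$\mathcal T$-charge-balanced stabilizable* ($\mathcal T$-CBS) if, for every $a\in\mathbb N$ and every $x_{t_a}$, some input satisfying (2) gives $x_k\to0$.

**Theorem 2 (Stabilizability).** Let $\mathcal T$ be any schedule and $N$ any test length. System (1) is $\mathcal T$-CBS if and only if

(i) $(A,B)$ is stabilizable;

(ii) $1\notin\sigma(A)$; and

(iii) no cycle $\{z:z^N=\mu\}$ with $|\mu|\ge1$ is locked.

Appendix B contains the proof. Taking $\mathcal T=h\mathbb N$ and $N=h$ gives the stabilizability theorem of Ruan et al. The system of Example 2 is not even stabilizable under the alternating schedule.

## 5 Steering time

We now bound the length of steering windows for constant schedules, arbitrary schedules, and schedules designed without knowledge of the system. The proofs are in Appendix C. For $h\ge2$, write
$$\kappa:=\lfloor n/h\rfloor,\qquad b^*:=\lceil n/h\rceil+\lfloor n/h\rfloor.$$

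### 5.1 Constant cycle length

**Theorem 3 (Constant length).** If system (1) is $h$-CBC, then any $b^*$ consecutive cycles form a steering window. For all $n,h\ge2$, there is a single-input $h$-CBC system of dimension $n$ for which fewer cycles do not suffice.

Since $b^*h<2n+h$, the number of steps is less than twice the unconstrained worst case $n$, plus one cycle.

### 5.2 Arbitrary cycle lengths

When the designer cannot choose the timing, the relevant systems are those that are $\mathcal T$-CBC for every $\mathcal T$. By Theorem 1, they include all controllable pairs with $0,1\notin\sigma(A)$ and $M=1$, because $D_1$ is always empty.

**Theorem 4 (Arbitrary schedule).** Suppose that system (1) is $\mathcal T$-CBC for every schedule $\mathcal T$. Then, for every schedule, $[t_a,t_b]$ is a steering window whenever
$$t_b-t_a\ge n(n+1)/2.$$
For every $n\ge2$, there are a single-input system of dimension $n$ satisfying the hypothesis and a schedule with an interval $[t_a,t_b]$ of length $n(n+1)/2-1$ that is not a steering window.

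The bound does not depend on the entries of $A$ and $B$ or on the number of inputs. It rests on the following observation. A sequence supported on the boundaries has no two consecutive nonzero terms, so its product with its own shift vanishes. If the sequence obeys a recurrence of order $n$, that product obeys one of order $n(n+1)/2$.

### 5.3 One schedule for all systems

Call a finite sequence of cycles *$n$-universal* if it forms a steering window for every controllable pair of dimension $n$ with $0,1\notin\sigma(A)$, for any number of inputs. By Corollary 1, applied to the companion pair of $(z^h-2)(z-2)^{n-h}$, no sequence of constant length $h\le n$ is $n$-universal. One additional step is enough to remove this obstruction.

**Theorem 5 (Universal schedule).**

(i) Let $n\ge h\ge2$. Take $b^*-1$ cycles of length $h$, then one cycle of length $h+1$, then $\kappa-1$ cycles of length $h$. This sequence is $n$-universal and has at most $3n$ steps.

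(ii) Every $n$-universal sequence with cycle lengths at most $H$ has at least $3n-4H+5$ steps.

For each fixed $H\ge3$, the shortest $n$-universal sequence thus has $3n+O(1)$ steps.

## 6 Conclusion

We characterized charge-balanced controllability and stabilizability for all discrete-time linear systems and all schedules with cycles of at least two steps. The nonzero eigenvalues interact with a schedule only through the arithmetic progressions it contains. The zero eigenvalue interacts with it only through the patterns that recur just before its boundaries. We also found the exact worst-case steering thresholds for constant and arbitrary schedules, and the optimal length of a universal schedule up to a term proportional to the maximal cycle length. Amplitude limits and the energy needed for steering are not addressed here.

## Appendix A. Proofs in Section 3

**Proof of Lemma 1.** Put $q_k:=\sum_{l=t_a}^{k-1}u_l$, so that $u_k=q_{k+1}-q_k$. Constraint (2) holds on $[t_a,t_b]$ exactly when $q_k=0$ at the boundaries in this interval. The values $q_k$ with $k\in Z_{a,b}$ are free. Summation by parts gives
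$$\sum_{k=t_a}^{t_b-1}A^{t_b-1-k}B(q_{k+1}-q_k)=\sum_{k\in Z_{a,b}}(A^{t_b-k}-A^{t_b-1-k})Bq_k,$$
which proves (3). Hence $[t_a,t_b]$ is a steering window exactly when $(A-\mathbf I_n)\mathcal V_{a,b}=\mathbb R^n$, which is the stated condition.

If the system is $\mathcal T$-CBC, steering from $x_{t_a}=0$ shows that the subspaces $(A-\mathbf I_n)\mathcal V_{a,b}$, $b>a$, cover $\mathbb R^n$. Countably many proper subspaces cannot do so, and therefore one of them is $\mathbb R^n$. The converse is immediate. $\square$

**Proof of Lemma 2.** (a) Fix $a$. For $L\ge t_a$, consider the subspace of all $\psi\in\mathcal G$ such that
$$\psi^\top A^{-k}B=0\quad\text{for all }k\notin\mathcal T\text{ with }t_a<k\le L.\tag{5}$$
These subspaces decrease with $L$, and their intersection lies in $\mathcal H=\{0\}$. Hence there is an $L$ for which (5) forces $\psi=0$.

Let $t_b\ge L+\nu_0+1$. Suppose that $\phi=\phi_0+\phi_1\in\mathcal G_0\oplus\mathcal G$ annihilates $\mathcal V_{a,b}$. For each $k$ in (5) we have $t_b-1-k\ge\nu_0$, so
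$$0=\phi^\top A^{t_b-1-k}B=(\phi_1^\top A^{t_b-1})A^{-k}B.$$
Thus $\phi_1=0$, that is, $\phi^\top A^{\nu_0}=0$. It follows that $\operatorname{Span}(A^{\nu_0})\subseteq\mathcal V_{a,b}$. The other summands of $\mathcal W_b$ are summands of $\mathcal V_{a,b}$, since $t_b-\nu_0>t_a$. This gives $\mathcal W_b\subseteq\mathcal V_{a,b}$, and the reverse inclusion always holds.

(b) Take a nonzero $\psi\in\mathcal H$. Choose $a$ such that $\psi^\top A^{-k}B=0$ for all $k>t_a$ outside $\mathcal T$. For every $b>a$, the nonzero vector given by $\phi^\top=\psi^\top A^{1-t_b}$ annihilates $\mathcal V_{a,b}$. Lemma 1 completes the proof. $\square$

**Proof of Lemma 3.** If $N$ is a period of $\mathcal T$, the claim follows from $(\psi^\top A^N)A^{-k}B=\psi^\top A^{-(k-N)}B$.

Now let $M$ divide $N$. We use the Skolem–Mahler–Lech theorem in the following standard form (Lech, 1953; Everest et al., 2003).

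> Let $\alpha_1,\dots,\alpha_s$ be nonzero complex numbers such that no $\alpha_i/\alpha_l$ with $i\ne l$ is a root of unity. Let $P_1,\dots,P_s$ be complex polynomials. If $\sum_iP_i(j)\alpha_i^j=0$ for infinitely many $j\in\mathbb N$, then all $P_i$ are zero.

Let $\psi\in\mathcal H$ and $r\in\{0,\dots,N-1\}\setminus D_N$. By the Jordan form of $A^\top$ on $\mathcal G$, each entry of $\psi^\top A^{-r-jN}B$ has the form $\sum_iP_i(j)\alpha_i^j$ for all $j\in\mathbb Z$. Here the $\alpha_i$ are the distinct values of $\lambda^{-N}$ for nonzero $\lambda\in\sigma(A)$.

If $(\lambda/\lambda')^N$ is a root of unity, then so is $\lambda/\lambda'$, and $M\mid N$ gives $\lambda^N=\lambda'^N$. The $\alpha_i$ therefore satisfy the hypothesis of the theorem. Since $r\notin D_N$, infinitely many of the numbers $r+jN$, $j\in\mathbb N$, lie outside $\mathcal T$. Each entry thus has infinitely many zeros and vanishes identically. We obtain
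$$\mathcal H=\{\psi\in\mathcal G:\ \psi^\top A^{-k}B=0\text{ for all }k\in\mathbb Z\text{ with }(k\bmod N)\notin D_N\}.$$
The inclusion $\supseteq$ holds because every sufficiently large $k\notin\mathcal T$ has its residue outside $D_N$. The right-hand side is invariant under $(A^\top)^N$. $\square$

**Proof of Lemma 4.** Let $c$ lock $\Lambda$, and put $c_r=0$ for $r\notin D_N$. For $\lambda\in\Lambda$, choose $\phi_\lambda\in\operatorname{Ker}(A^\top-\lambda\mathbf I_n)$ with $\phi_\lambda^\top B=c(\lambda)/N$. Then $\psi:=\sum_\lambda\phi_\lambda$ lies in $\mathcal G$ and satisfies $\psi^\top A^N=\mu\psi^\top$.

Since $\sum_{\lambda\in\Lambda}\lambda^i=0$ for $0<|i|<N$, we have
$$\psi^\top A^{-r-jN}B=\frac{\mu^{-j}}N\sum_{\lambda\in\Lambda}\lambda^{-r}c(\lambda)=\mu^{-j}c_r,\qquad 0\le r<N,\quad j\in\mathbb Z.$$
Some $c_r$ is nonzero, so $\psi\ne0$. The expression vanishes for $r\notin D_N$, so $\psi\in\mathcal H$.

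Conversely, let $(A,B)$ be controllable and let $\psi$ be as in the statement. The polynomial $z^N-\mu$ has simple roots, so $\psi=\sum_{\lambda\in\Lambda}\phi_\lambda$ with $\phi_\lambda\in\operatorname{Ker}(A^\top-\lambda\mathbf I_n)$. Set $c_r:=\psi^\top A^{-r}B$ for $0\le r<N$.

If $r\notin D_N$, then $\mu^{-j}c_r=\psi^\top A^{-r-jN}B=0$ for some $j$, and so $c_r=0$. For $\lambda\in\Lambda$,
$$c(\lambda)=\sum_{\lambda'\in\Lambda}\sum_{r=0}^{N-1}(\lambda/\lambda')^r\phi_{\lambda'}^\top B=N\phi_\lambda^\top B\in\mathcal B_\lambda.$$
Some $\phi_\lambda$ is nonzero, and the PBH test gives $\phi_\lambda^\top B\ne0$. Thus $c\ne0$, and $\Lambda$ is locked. $\square$

**Proof of Corollary 1.** Apply Theorem 1 with $\mathcal T=h\mathbb N$ and $N=h$. Then $D_h=\{0\}$, so $c$ is constant. A cycle $\Lambda$ is thus locked exactly when $\bigcap_{\lambda\in\Lambda}\mathcal B_\lambda\ne\{0\}$, and this forces $\Lambda\subseteq\sigma(A)$.

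For $t_b>\nu_0$, the vectors annihilating $\mathcal W_b$ form the space
$$\{\phi\in\mathcal G_0:\ \phi^\top A^jB=0\text{ for all }j\in\mathbb N\text{ with }h\nmid j+1\}.$$
The map $(A^\top)^h$ preserves this space and is nilpotent on it. The space is therefore nonzero exactly when it contains a nonzero $\phi$ with $\phi^\top A^h=0$. Such $\phi$ are precisely the nonzero left null vectors of the matrix in (4). Hence (iv) is equivalent to (4). $\square$

**Proof of Corollary 2.** If $\mathcal T$ contains no infinite arithmetic progression, every $D_N$ is empty and condition (iii) holds. Condition (iv) holds for controllable pairs if $A$ is invertible or the lengths are unbounded, as noted after Theorem 1.

If $\mathcal T$ contains an infinite progression with difference $N$, choose $r\in D_N$. The companion pair of $z^N-2$ has $M=N$ and $\mathcal B_\lambda=\mathbb C$ at every eigenvalue. Its spectrum is locked by $c(z)=z^r$.

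If all lengths are at most $H$, take the companion pair of $z^H$. Then $\nu_0=n=H$ and $A^{\nu_0}=0$. For every $b\ge1$, the index $j=h_{b-1}-1$ is absent from the sum defining $\mathcal W_b$. Thus $\dim\mathcal W_b<n$, and (iv) fails. $\square$

## Appendix B. Proofs in Section 4

**Proof of Theorem 2.** *Necessity.* Condition (i) is necessary even without (2). If $\phi^\top A=\phi^\top$ with $\phi\ne0$, then (3) shows that $\phi^\top x_{t_b}$ does not depend on $b$. This proves (ii).

Suppose that $\{z:z^N=\mu\}$ is locked and $|\mu|\ge1$. Take $\psi$ from Lemma 4, and choose $a$ such that $\psi^\top A^{-k}B=0$ for all $k>t_a$ outside $\mathcal T$. Put $\xi^\top:=\psi^\top A(A-\mathbf I_n)^{-1}$. Then $0\ne\xi\in\mathcal G$ and $\xi^\top A^N=\mu\xi^\top$, so the rows $\xi^\top A^{-k}$, $k\in\mathbb N$, are bounded.

By (3), every admissible input gives
$$\xi^\top A^{-t_b}x_{t_b}=\xi^\top A^{-t_a}x_{t_a}+\sum_{k\in Z_{a,b}}\psi^\top A^{-k}Bq_k=\xi^\top A^{-t_a}x_{t_a}.$$
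The right-hand side is nonzero for some real $x_{t_a}$, and then $x_{t_b}\not\to0$. This proves (iii).

*Sufficiency.* Choose real coordinates in which $A=\operatorname{diag}(A_u,A_s)$, where $A_u$ has the eigenvalues of modulus at least $1$ and $A_s$ is Schur. If $A_u$ is absent, the zero input suffices. Otherwise, let $B_u$ be the corresponding block of $B$.

By (i), $(A_u,B_u)$ is controllable. The matrix $A_u$ is invertible, $1\notin\sigma(A_u)$, and $N$ is a test length for this pair. Its modal input spaces equal $\mathcal B_\lambda$ for $|\lambda|\ge1$ and are zero for $|\lambda|<1$. By (iii), it has no locked $N$-cycle.

Theorem 1 therefore gives an admissible input that brings the first block of the state to zero at some boundary. With zero input from then on, $x_k\to0$. $\square$

## Appendix C. Proofs in Section 5

We need one lemma for the upper bounds and one for the lower bounds.

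**Lemma 5 (Spanning powers).** Let $F\in\mathbb R^{n\times n}$ and $h\ge2$. Every $F^j$ with $j\in\mathbb N$ and $h\nmid j+1$ is a linear combination of the powers $F^i$ with $0\le i<b^*h$ and $h\nmid i+1$.

**Proof.** Let $g$ be the characteristic polynomial of $F$. In $\mathbb R[z]/(g)$, define
$$E_b:=\operatorname{span}\{z^j:\ 0\le j<bh,\ h\nmid j+1\}.\tag{6}$$
Since $E_{b+1}=E_1+z^hE_b$, the chain $E_1\subseteq E_2\subseteq\cdots$ increases strictly until it becomes constant. The space $E_{\lceil n/h\rceil}$ contains all but at most $\kappa$ of the basis elements $1,z,\dots,z^{n-1}$, so at most $\kappa$ further increases are possible. Thus $E_b=E_{b^*}$ for all $b\ge b^*$. Substituting $F$ for $z$ proves the claim. $\square$

A sequence $(y_k)_{k\in\mathbb Z}$ *obeys* the polynomial $g(z)=\sum_ig_iz^i$ if $\sum_ig_iy_{k+i}=0$ for all $k$. If $g(0)\ne0$, such a sequence is determined by any $\deg g$ consecutive terms.

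**Lemma 6 (Realization).** Let $g$ be a monic real polynomial of degree $n$ with $g(0)g(1)\ne0$ and companion pair $(C,e)$. Then $(A,B):=(C^{-1},e)$ is controllable and $0,1\notin\sigma(A)$. If a nonzero sequence obeys $g$ and vanishes on $Z_{a,b}$, then $[t_a,t_b]$ is not a steering window for this pair.

**Proof.** The matrix $C^{n-1}$ maps $B,AB,\dots,A^{n-1}B$ to the basis $C^{n-1}e,\dots,e$. The eigenvalues of $A$ are the reciprocals of the roots of $g$. This proves the first assertion.

Given the sequence $y$, choose $\psi$ with $\psi^\top C^ke=y_k$ for $0\le k<n$. Both sides obey $g$, so $\psi^\top A^{-k}B=y_k$ for all $k$, and $\psi\ne0$. The vector given by $\phi^\top=\psi^\top A^{1-t_b}$ then annihilates $\mathcal V_{a,b}$. $\square$

**Proof of Theorem 3.** For $\mathcal T=h\mathbb N$, the space $\mathcal V_{a,a+b}$ is the sum of the spaces $\operatorname{Span}(A^jB)$ over $0\le j<bh$ with $h\nmid j+1$. By Lemma 5, it is constant for $b\ge b^*$. Lemma 1 gives the upper bound.

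For sharpness, take the companion pair of $g(z)=z^n-z-1$, and write $n=\kappa h+r$ with $0\le r<h$. We have $g(0)=g(1)=-1$. The remainder of $g$ modulo $z^h-\mu$ is $\mu^\kappa z^r-z-1\ne0$, so the spectrum contains no complete spectral $h$-cycle. By Corollary 1, the system is $h$-CBC. Moreover, $\mathcal V_{0,b}$ is the space $E_b$ of (6).

If $\kappa=0$, then $b^*=1$ and there is nothing to prove. Otherwise, let $\theta$ be the functional on $\mathbb R[z]/(g)$ that extracts the coefficient of $z^{\kappa h-1}$ in the basis $1,\dots,z^{n-1}$. It vanishes on $z^j$ whenever $j<n$ and $h\nmid j+1$. It also vanishes on $z^{n+i}=z^{i+1}+z^i$ for $0\le i\le\kappa h-3$.

The largest exponent in the definition of $E_{b^*-1}$ is $(b^*-1)h-2$. This equals $2\kappa h-h-2$ if $r=0$, and $2\kappa h-2$ if $r\ge1$. In both cases it is at most $n+\kappa h-3$. Hence $\theta$ vanishes on $E_{b^*-1}$, and $b^*-1$ cycles do not suffice. $\square$

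**Proof of Theorem 4.** Steps 1 and 2 prove the upper bound. Steps 3 and 4 prove that it is exact.

By Theorem 1, $(A,B)$ is controllable and $1\notin\sigma(A)$. Let $T:=t_b-t_a\ge n(n+1)/2$, and let $\phi=\phi_0+\phi_1\in\mathcal G_0\oplus\mathcal G$ annihilate $\mathcal V_{a,b}$. We must show that $\phi=0$. Because no two boundaries are adjacent,
$$\{k,k+1\}\cap Z_{a,b}\ne\emptyset\qquad\text{for }t_a\le k<t_b.\tag{7}$$

*Step 1: $\phi_1=0$.* Suppose otherwise. Put $n_1:=\dim\mathcal G\ge1$ and $d:=n_1(n_1+1)/2$. For $k\in\mathbb Z$, define
$$\psi_k^\top:=\phi_1^\top A^{t_b-1-k},\qquad y_k:=\psi_k^\top B,\qquad Y_k:=y_k^\top y_{k+1}\in\mathbb C^{m\times m}.$$
The matrices $\xi\xi^\top$ with $\xi\in\mathcal G$ span a space of dimension $d$, on which $\Phi(X):=A^\top XA$ is invertible. With $X_k:=\psi_k\psi_k^\top$, we have
$$\Phi(X_{k+1})=X_k,\qquad Y_k=B^\top A^\top X_{k+1}B.$$
By the Cayley–Hamilton theorem, $(Y_k)$ obeys the characteristic polynomial of $\Phi^{-1}$. This polynomial has degree $d$ and a nonzero constant term.

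We have $y_k=0$ for all $k\in Z_{a,b}$ with $k\le t_b-1-\nu_0$. If $\nu_0=0$, then (7) gives $T\ge d$ consecutive zeros of $(Y_k)$. If $\nu_0\ge1$, it gives $Y_k=0$ for $t_a\le k\le t_b-2-\nu_0$. These are $T-1-\nu_0\ge d$ consecutive zeros, because
$$T-d\ge\sum_{i=n_1+1}^{n}i\ge2(n-n_1)\ge2\nu_0\ge\nu_0+1.$$
In both cases $Y_k=0$ for all $k\in\mathbb Z$.

The set $S:=\{k\in\mathbb Z:y_k\ne0\}$ therefore contains no two consecutive integers. By controllability, it meets every block of $n$ consecutive integers. Fix $k_0\in S$. Then $\mathcal T':=\{k\in\mathbb N:k_0+k\in S\}$ is a schedule, and $\psi_{k_0}$ is a nonzero hidden vector for it. By Lemma 2(b), the system is not $\mathcal T'$-CBC, contrary to the hypothesis.

*Step 2: $\phi_0=0$.* Suppose that $\phi=\phi_0\ne0$. By controllability, there is a largest $J$ with $\phi^\top A^JB\ne0$, and $J<\nu_0\le n\le T$. The instant $k=t_b-1-J$ lies in $[t_a,t_b)$ but not in $Z_{a,b}$. By (7), $k+1\in Z_{a,b}$. Hence $J\ge1$ and $\phi^\top A^{J-1}B=0$.

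The row $\xi^\top:=\phi^\top A^{J-1}$ is nonzero and satisfies $\xi^\top B=0$. Maximality of $J$ gives $\xi^\top A^2A^iB=0$ for all $i\in\mathbb N$, so $\xi^\top A^2=0$ by controllability. Thus (4) fails for $h=2$, again contrary to the hypothesis.

*Step 3: an extremal system.* Let $n\ge2$. Choose $\epsilon\in\{0,1\}$ so that $\ell:=n+\epsilon$ is odd, and put
$$f(z):=z^\ell-z^2-\pi.$$
If $\epsilon=0$, let $g:=f$. If $\epsilon=1$, let $\rho$ be a real root of $f$ and put $g(z):=f(z)/(z-\rho)$. In both cases $g$ is real and monic of degree $n$, and $g(0)g(1)\ne0$. Let $(A,B)$ be the pair of Lemma 6.

Suppose that $\lambda$ and $\omega\lambda$ are roots of $f$, where $\omega\ne1$ is a root of unity. Then $\lambda\neq0$ and
$$(\omega^\ell-1)\lambda^{\ell-2}=\omega^2-1.$$
If $\omega^\ell=1$, then also $\omega^2=1$, which is impossible since $\ell$ is odd. Hence $\lambda$ is algebraic, and so is $\pi=\lambda^\ell-\lambda^2$, a contradiction. Therefore $M=1$, and the system is $\mathcal T$-CBC for every schedule by Theorem 1.

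*Step 4: an extremal schedule.* Let $(s_k)_{k\in\mathbb Z}$ be defined by
$$s_{k+\ell}=s_{k+2}+\pi s_k,\qquad s_0=1,\quad s_1=\dots=s_{\ell-1}=0.$$
This sequence has two properties.

(a) *If $k$ is odd and $-\ell<k\le1$, then $s_k=0$.* This follows by descending induction from $s_1=0$. Indeed, for $-\ell<k<0$ we have $s_{k+\ell}=0$, so $\pi s_k=-s_{k+2}$.

(b) *If $k\ge1$ and $s_k\ne0$, then $k=i\ell-2j$ with $i\ge1$ and $0\le j\le i-1$.* This holds for $k\le\ell$. For $k>\ell$, use induction and $s_k=s_{k-\ell+2}+\pi s_{k-\ell}$. Both indices on the right lie in $[1,k)$. Passing from them to $k$ replaces $(i,j)$ by $(i+1,j+1)$ or $(i+1,j)$, respectively.

Put $y_k:=s_k$ if $\epsilon=0$, and $y_k:=s_{k+2}-\rho^2s_k$ if $\epsilon=1$. In the second case, $f$ divides $(z^2-\rho^2)g$, and $y_{\ell-2}=s_\ell=\pi$. Thus in both cases $y$ is nonzero and obeys $g$. Define
$$L_0:=\{0,-2,\dots,1-\ell\},\qquad L_i:=\{i\ell-2j:\ 0\le j\le i-1+\epsilon\}\quad(i\ge1).$$
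By (a) and (b), every $k\ge1-\ell$ with $y_k\ne0$ belongs to some $L_i$. The minima of the $L_i$ increase with $i$, and
$$\max L_i=i\ell,\qquad\min L_{i+1}-\max L_i=\ell-2(i+\epsilon).$$
Let $i^*:=(\ell-1)/2-\epsilon$. The last difference is at least $3$ for $i<i^*$ and equals $1$ for $i=i^*$.

Consequently, within $[1-\ell,\,i^*\ell]$ the sequence $y$ vanishes outside $L_0\cup\dots\cup L_{i^*}$. This union contains both endpoints and no two consecutive integers. Translate it, together with $y$, so that it begins at $0$. Take its elements as boundaries, and continue with cycles of length $2$. By Lemma 6, the translated interval is not a steering window. Its length is
$$(i^*+1)\ell-1=\frac{\ell(\ell+1-2\epsilon)}2-1=\frac{n(n+1)}2-1.\qquad\square$$

**Proof of Theorem 5.** (i) The total length is
$$T=h\lceil n/h\rceil+2h\kappa-h+1\le(n+h-1)+2n-h+1=3n.$$
Let $(A,B)$ be controllable with $0,1\notin\sigma(A)$, and let $\phi$ annihilate the space $\mathcal V_{0,b}$, where $t_b=T$. Then $y_k:=\phi^\top A^{T-1-k}B$ vanishes at every $k\in(0,T)$ that is not a boundary. The boundaries are $0,h,\dots,(b^*-1)h$ and the numbers $jh+1$ with $b^*\le j<b^*+\kappa$. Therefore
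$$y_k=0\quad\text{for }0<k<b^*h,\ h\nmid k,\tag{8}$$
$$y_{jh}=0\quad\text{for }b^*\le j<b^*+\kappa.\tag{9}$$
With $F=A^{-1}$, we have $y_{j+1}=\phi^\top A^{T-2}F^jB$. Lemma 5 thus extends (8) to all $k\ge1$ with $h\nmid k$.

The sequence $y$ obeys the monic characteristic polynomial $\sum_ig_iz^i$ of $F$. For $jh>n$, this recurrence reduces to
$$y_{jh}=-\sum_{l=1}^{\kappa}g_{n-lh}\,y_{(j-l)h}.$$
Together with (9), it gives $y_{jh}=0$ for all $j\ge b^*$. Hence $y_k=0$ for all large $k$. Controllability and invertibility of $A$ force $\phi=0$, and Lemma 1 shows that $[0,T]$ is a steering window.

(ii) Consider a sequence of cycles on $[0,T]$ with lengths at most $H$ and $T\le3n-4H+4$. Extend it to a schedule by cycles of length $2$. Since $T\ge2$ and $H\ge2$, we have $n\ge H$.

Let $t$ be the largest boundary not exceeding $n-H+1$, and let $t+d$ be the largest boundary not exceeding $t+n$. Consecutive boundaries are at most $H$ apart, so
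$$n-2H+2\le t\le n-H+1\le d\le n.$$
It follows that $d\ge1$, $t-d\le0$, and $t+2d\ge3n-4H+4\ge T$. Every $k\in(0,T)$ with $k\equiv t\pmod d$ is thus one of the boundaries $t$ and $t+d$.

Put $y_k:=2^{(k-t)/d}$ for $k\equiv t\pmod d$, and $y_k:=0$ otherwise. This nonzero sequence obeys $g(z)=(z^d-2)(z-2)^{n-d}$, and $g(0)g(1)\ne0$. Lemma 6 provides a controllable pair of dimension $n$ with $0,1\notin\sigma(A)$ for which $[0,T]$ is not a steering window. The sequence of cycles is therefore not $n$-universal. $\square$
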